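# Optimal Stability Bounds for Weak, Strong and Pure Conditioning in Meshless Latent Dynamics Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meshless Latent Dynamics Models (LDMs) decode a latent state with a neural field. The field receives that state by concatenation (weak conditioning), by feature-wise modulation (strong conditioning), or through a hypernetwork (pure conditioning). Latent errors are controlled by propagating a Lipschitz estimate through the layers, and the form of this estimate has suggested that more expressive conditioning comes with weaker stability guarantees.

We determine the smallest layerwise bound that each mechanism can achieve for a given decoder, and find the opposite ordering. For affine modulations, up to constant factors, the optimal bound at a query point $x$ and a latent state $s$ is as follows. With weak conditioning, it is the largest sensitivity over all points and states. With strong conditioning, it is the largest sensitivity over all states at the given $x$. With $k$ purely conditioned layers, it is a maximal function of the sensitivity, localized at scale $k^{-1/2}$ around $s$. As $k\to\infty$, pure conditioning attains the exact pointwise sensitivity of every $C^1$ decoder up to a universal constant. The lower bounds hold for every width, depth and 1-Lipschitz activation, and are attained by ReLU and ELU networks.

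For a Burgers front of width $\nu$, the optimal $L^2(\Omega)$ bound has order $\nu^{-1}$ with weak or strong conditioning, and order $\nu^{-1/2}+\nu^{-1}k^{-1/4}$ with pure conditioning. The exact Lipschitz constant has order $\nu^{-1/2}$.

## 1. Introduction

Reduced models of time-dependent Partial Differential Equations (PDEs) often evolve a few latent variables and recover the physical field with a decoder. In meshless LDMs the decoder is a neural field, that is, a network of the spatial coordinate whose layers are conditioned on the latent state [2, 3]. That state comes from numerical integration and is never exact. A reliable model therefore needs a guarantee on how much the decoder amplifies latent errors.

Tomada, Pichi and Rozza [1] organize these decoders by conditioning mechanism. The latent state shifts the biases in weak conditioning, also rescales the features in strong conditioning, and generates the entire weight matrix in pure conditioning. They bound the sensitivity of a layer by $C_W\|h\|+C_b$, where $h$ is its input, and observe that the first term vanishes for weak conditioning. They interpret this as an expressivity–stability trade-off, and ask in which regimes stronger conditioning is worth its sensitivity.

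That argument compares formulas, whose constants take different values when the three architectures represent the same decoder. The relevant question is which bound each mechanism can achieve at equal accuracy. The exact sensitivity does not distinguish them, since weakly conditioned networks with a $C^1$ nonpolynomial activation are already dense in $C^1$ [21, Theorem 4.1]. The difference lies in what can be guaranteed from the layers.

In this work we answer the question pointwise, for every Lipschitz decoder, when the modulations are affine in the latent state.

- A weakly conditioned network has one bound for all points and states.
- A strongly conditioned network can adapt its bound to the spatial point. It cannot adapt it to the latent state: the bound at any one state controls the sensitivity at all the others, however many layers are conditioned.
- A purely conditioned network can adapt its bound to both. In fixed latent dimension, order $r^{-2}$ conditioned layers are necessary and sufficient to localize the bound at distance $r$.

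Thus strong conditioning improves the guarantee for steep features at fixed locations, while moving features require pure conditioning.

Section 2 sets up the problem, and Section 3 states the main results. Section 4 evaluates them on model problems, and Section 5 discusses their limitations. The proofs are in the appendices.

### 1.1. Related works

Strong conditioning is Feature-wise Linear Modulation (FiLM) [4], and pure conditioning uses hypernetworks [5]. Their expressivity relative to concatenation is studied in [6, 7]. On stability, the closest work is [1], which gives upper bounds. Li, Li and Pan [8] compute the $L^2(\Omega)$ Lipschitz constant of a decoder that is affine in the latent state. Marquis and Farhood [9] compare spectral-norm bounds of trained hypernetworks. We are not aware of earlier matching bounds that separate the three mechanisms in terms of stability.

For unconditioned networks, the layerwise bound is the product of the spectral norms, whose effect on expressivity is examined in [10, 11]. Goujon [12] recently proved that ReLU networks with spectral norms at most one are dense in the 1-Lipschitz maps; see also [13]. This essentially settles weak conditioning, and we use it to implement the unconditioned parts of our networks. These results concern a single global constant, whereas ours concern bounds that can be far below it. Local bounds that exploit inactive neurons [14] use other information and are not considered here.

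Our proofs borrow several ideas. The maximal function interpolates between the global Lipschitz constant and Calderón's maximal difference quotient [15], with a weight of Peetre's type [16]. The FiLM obstruction is a real form of the Schwarz–Pick lemma. The construction combines a decomposition by slopes, as in Lipschitz truncation [17], with Fourier features [18]. Its accounting is inspired by Las Vegas quantum algorithms [19], in which only the part of the state being queried is charged.

## 2. Conditioned decoders

### 2.1. Formal problem statement

Let $X=\overline\Omega\subset\mathbb R^d$ be compact. We scale the latent space so that the trajectories lie in the closed unit ball $B\subset\mathbb R^n$, and allow perturbed states in $2B$. The target is a continuous decoder $\Psi:X\times B\to\mathbb R^{d_u}$ for which

$$\ell_\Psi(x)=\operatorname{Lip}\big(\Psi(x,\cdot)|_B\big)$$

is bounded on $X$. This holds under the perfect embedding assumption of [1, Definition 3.1].

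We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Definition 2.1 (Conditioned network).** A conditioned network is a map $\mathcal{NN}(x\,|\,s)=h^L(x,s)$, where

$$h^0=x,\qquad h^l=\sigma_l\big(W_l(s)h^{l-1}+b_l(s)\big),\qquad l=1,\dots,L.$$

Here $W_l$ and $b_l$ are affine in $s$, and $\sigma_l$ is 1-Lipschitz. A layer is *conditioned* if $(W_l,b_l)$ is not constant. The network is

1. *weakly conditioned* if every $W_l$ is constant;
2. *strongly conditioned* if $W_l(s)=\operatorname{diag}(\phi_l(s))\overline W_l$, with $\phi_l$ affine and $\overline W_l$ constant;
3. *purely conditioned* in the general case.

In a ReLU or ELU network, $\sigma_l$ is that activation for $l<L$, and $\sigma_L$ is the identity.

These are the mechanisms of [1, Definitions 2.1 and 2.2], with the linear modulation networks of [1, Appendix A.2].

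### 2.2. Layerwise stability bounds

Let $w_l=\max_{s\in2B}\|W_l(s)\|$, and let $J_l(h)$ be the Jacobian of the affine map $s\mapsto W_l(s)h+b_l(s)$.

**Definition 2.2 (Layerwise bound).** The layerwise bound is $\Gamma=\Gamma^L$, where

$$\Gamma^0=0,\qquad \Gamma^l(x,s)=w_l\,\Gamma^{l-1}(x,s)+\big\|J_l(h^{l-1}(x,s))\big\|.$$

Once the $w_l$ are known, $\Gamma(x,s)$ is computed along the forward pass at $(x,s)$. The pre-activations of layer $l$ at states $p$ and $s$ differ by

$$W_l(p)\big(h^{l-1}(x,p)-h^{l-1}(x,s)\big)+J_l\big(h^{l-1}(x,s)\big)(p-s).\tag{1}$$

Induction on $l$ therefore gives

$$|\mathcal{NN}(x\,|\,p)-\mathcal{NN}(x\,|\,s)|\le\Gamma(x,s)\,|p-s|\qquad(s\in B,\ p\in2B).\tag{2}$$

In particular, $\|\Gamma(\cdot,s)\|_{L^2(\Omega)}$ bounds the amplification of latent errors in $L^2(\Omega)$.

Proposition 2.4 of [1] makes the further estimate $\|J_l(h)\|\le C_W|h|+C_b$, where $C_W$ and $C_b$ are the Lipschitz constants of $W_l$ and $b_l$. The two sides coincide for weak conditioning. We keep the left side, because the right side also charges features on which the latent state does not act.

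### 2.3. Sensitivity at finite resolution

For $f:B\to\mathbb R^{d_u}$ and $p\ne p'$, write $q_f(p,p')=|f(p)-f(p')|/|p-p'|$.

**Definition 2.3 (Sensitivity at resolution $r$).** For $r\ge0$ and $s\in B$, set

$$M_rf(s)=\sup_{p\ne p'\in B}\ q_f(p,p')\,\frac{r+|p-p'|}{r+|s-p|+|s-p'|}.$$

For a decoder, $M_r\Psi(x,s)$ denotes this quantity for $f=\Psi(x,\cdot)$.

Slopes within distance $r$ of $s$ count almost in full, while distant ones are discounted. The next lemma, proved in Appendix A.1, identifies the extreme cases.

**Lemma 2.4.**

1. $M_0f(s)=\sup_{p\ne s}q_f(s,p)$.
2. $M_rf\le M_{\kappa r}f\le\kappa M_rf$ for $\kappa\ge1$, and $M_rf\le\operatorname{Lip}f\le5M_1f$.
3. If $\nabla_s\Psi$ is continuous, then $M_r\Psi\to M_0\Psi$ uniformly as $r\to0$.

Thus $M_0\Psi(x,s)$ is the exact worst-case amplification, at $x$, of a perturbation of $s$ within $B$.

## 3. Theoretical comparison of the conditioning mechanisms

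### 3.1. Lower bounds

**Theorem 3.1 (Limits of each mechanism).** For every conditioned network and every $(x,s)\in X\times B$, the following hold.

1. If the network is weakly conditioned, then
$$\Gamma(x,s)\ge\sup_{x'\in X}\ell_{\mathcal{NN}}(x').$$
2. If it is strongly conditioned, then
$$\Gamma(x,s)\ge\ell_{\mathcal{NN}}(x)/\sqrt5 .$$
3. If it is purely conditioned, with at most $k\ge1$ conditioned layers, then
$$\Gamma(x,s)\ge\tfrac14\,M_{1/\sqrt k}\,\mathcal{NN}(x,s).$$

The proof is in Appendix B.1. The maps $\sigma_l$ need not act componentwise. Each may be a whole unconditioned subnetwork normalized by its exact Lipschitz constant, so the obstruction comes only from how the latent state enters.

The reason for part 2 is that diagonal gates commute. As a result, a norm bound for a FiLM layer on a real segment extends to the complex disc having that segment as a diameter. This yields an inequality for three latent states that survives every 1-Lipschitz nonlinearity. A layer that mixes channels can violate this inequality, but only to second order, which produces the scale $k^{-1/2}$.

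The right-hand sides are suprema of weighted difference quotients, hence lower semicontinuous under pointwise convergence. Consequently, along any sequence of networks converging to $\Psi$, the same inequalities hold for $\liminf\Gamma$, with $\Psi$ on the right.

### 3.2. Universal approximation with optimal stability

Our main result is that all three limits are attained, simultaneously at every point and state.

**Theorem 3.2 (Universal approximation with optimal bounds).** Let $\Psi$ be as in Section 2.1, let $\varepsilon>0$ and $k\ge1$, and let the activation be ReLU or ELU. In each case below there is a network such that $|\mathcal{NN}-\Psi|\le\varepsilon$ and the stated inequality holds on all of $X\times B$.

1. Weak conditioning, with at most one conditioned layer:
$$\Gamma(x,s)\le\sup_{x'\in X}\ell_\Psi(x')+\varepsilon.$$
2. Strong conditioning, with at most one conditioned layer:
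$$\Gamma(x,s)\le\ell_\Psi(x)+\varepsilon.$$
3. Pure conditioning, with at most $k$ conditioned layers:
$$\Gamma(x,s)\le C\,M_{\sqrt{n/k}}\,\Psi(x,s)+\varepsilon.$$

The constant $C$ is independent of $\Psi$, $k$, $\varepsilon$ and all the dimensions.

The proof is in Appendix B.3. Part 1 is a direct consequence of [12]. By Lemma 2.4, part 3 matches Theorem 3.1 up to a factor $C\sqrt n$. The same lemma shows that the dimension disappears when $k$ is unrestricted.

**Corollary 3.3 (Pointwise optimality of pure conditioning).** If $\nabla_s\Psi$ is continuous, then for every $\varepsilon>0$ some purely conditioned ReLU or ELU network satisfies

$$|\mathcal{NN}-\Psi|\le\varepsilon,\qquad\Gamma\le C\,M_0\Psi+\varepsilon\qquad\text{on }X\times B.$$

No valid pointwise stability estimate for $\Psi$, layerwise or otherwise, is smaller than $M_0\Psi$.

The construction separates nearby latent states by rotating hidden features through an angle that depends on $s$. Rotating a feature of amplitude $m$ at frequency $\omega$ adds about $\omega m$ to the bound, and adds nothing where the feature vanishes. We treat slopes $\lambda$ in geometric progression, keeping a feature active only where $M_r\Psi>\lambda$. Each feature is carved out of the previous one, so the contributions at each point form a geometric series.

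| Conditioning | Optimal bound, for fixed $n$ | Adapts to $x$ | Adapts to $s$ |
|---|---|---|---|
| Weak, any $k$ | $\sup\ell_\Psi$ | no | no |
| Strong, any $k$ | $\ell_\Psi(x)$ | yes | no |
| Pure, $k$ layers | $M_{1/\sqrt k}\Psi(x,s)$ | yes | at scale $k^{-1/2}$ |

*Table 1. Optimal layerwise bounds, up to constant factors.*

**Remark 3.4 (The constant $C_W|h|+C_b$).** Theorem 3.1 holds a fortiori for the larger bound of [1]. So do parts 1 and 2 of Theorem 3.2, as noted in their proof. The ordering of weak and strong conditioning is therefore reversed for that bound too. Our proof of part 3 requires Definition 2.2.

**Remark 3.5 (Nonlinear gates).** For Lipschitz modulations, one can replace $\|J_l(h)\|$ by the Lipschitz constant of $s\mapsto W_l(s)h+b_l(s)$ on $2B$. The weak case is unchanged. However, a single FiLM layer with gates $\cos(\xi\cdot s)$ and $\sin(\xi\cdot s)$ performs Step 2 of Lemma B.1 exactly. With such gates, the same construction proves Corollary 3.3 for strong conditioning. Some restriction on the gates is thus necessary in Theorem 3.1(2).

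## 4. Analytical benchmarks

Let $n=1$, $\Omega=(-1,1)$ and $0<\nu\le1/2$. The computations for this section are in Appendix C.

### 4.1. A boundary layer and a Burgers front

Consider

$$\Psi_{\rm layer}(x,s)=s\,e^{-(1+x)/\nu},\qquad\Psi_{\rm front}(x,s)=\tanh\frac{x-s}{\nu}.$$

The first solves $-\nu^2u_{xx}+u=0$ with $u(-1)=s$. The second describes travelling waves: $u=V-\Psi_{\rm front}(x,Vt)$ solves Burgers' equation with viscosity $\nu/2$.

**Proposition 4.1.** Fix $0<\varepsilon\le1/4$ and $k\ge1$. Consider the infimum of $\sup_{s\in B}\|\Gamma(\cdot,s)\|_{L^2(\Omega)}$ over ReLU or ELU networks with uniform error at most $\varepsilon$ and at most $k$ conditioned layers. Up to absolute constants, it is given by Table 2.

| Decoder | Exact Lipschitz constant | Weak | Strong | Pure |
|---|---|---|---|---|
| Boundary layer | $\nu^{1/2}$ | $1$ | $\nu^{1/2}$ | $\nu^{1/2}$ |
| Moving front | $\nu^{-1/2}$ | $\nu^{-1}$ | $\nu^{-1}$ | $\nu^{-1/2}+\nu^{-1}k^{-1/4}$ |

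*Table 2. Exact constants and optimal bounds in $L^2(\Omega)$.*

The front crosses every spatial point at some latent state, so adapting to $x$ alone gains nothing. Pure conditioning reaches the exact order precisely when $k$ is at least of order $\nu^{-2}$.

### 4.2. Error accumulation in time

The theorems also apply to a dynamics network that takes $x(t)=(t,\mu(t))$ as input and is conditioned on the latent state. Let $\dot s=\mathcal{NN}(x(t)\,|\,s)$, with $s(t)\in B$. Let $\tilde s(t)\in2B$ solve the same equation with an added residual $e(t)$. By (2) and Grönwall's lemma,

$$|\tilde s(T)-s(T)|\le\exp\Big(\int_0^T\Gamma(x(t),s(t))\,dt\Big)\Big(|\tilde s(0)-s(0)|+\int_0^T|e(t)|\,dt\Big).\tag{3}$$

The differences in Table 1 now enter the exponent.

**Proposition 4.2.** Approximate the vector field $2+\tanh(s/\nu)$ on $B$ within $1/4$, and follow the network's trajectory from $-1$ to $1$. With weak or strong conditioning, the exponential factor in (3) is at least $e^{c/\nu}$. With $\lceil\nu^{-2}\rceil$ purely conditioned layers, it can be made at most $\nu^{-C}$.

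## 5. Conclusions and future perspectives

At equal accuracy, more expressive conditioning gives better optimal layerwise guarantees. Gating localizes the bound in space, and channel mixing localizes it in the latent variable. Additional conditioned layers improve the bound by more than a constant only in the latter case.

These results concern what can be guaranteed, and do not predict the sensitivity of trained networks. We count conditioned layers but do not bound the width or the unconditioned depth. For finite $k$, a factor $\sqrt n$ separates our two estimates. Finally, the experiments of [1] pass the affine gates through one activation. That case lies between Theorem 3.1(2) and Remark 3.5, and is not settled here.

## References

[1] L. Tomada, F. Pichi, G. Rozza. *Meshless Latent Dynamics Models for Model Order Reduction of time-dependent Partial Differential Equations.* arXiv:2610.41043, 2026.

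[2] F. Regazzoni, S. Pagani, M. Salvador, L. Dede', A. Quarteroni. *Learning the intrinsic dynamics of spatio-temporal processes through Latent Dynamics Networks.* Nat. Commun. 15, 2024.

[3] Y. Yin, M. Kirchmeyer, J.-Y. Franceschi, A. Rakotomamonjy, P. Gallinari. *Continuous PDE dynamics forecasting with implicit neural representations.* ICLR, 2023.

[4] E. Perez, F. Strub, H. de Vries, V. Dumoulin, A. Courville. *FiLM: Visual reasoning with a general conditioning layer.* AAAI, 2018.

[5] D. Ha, A. Dai, Q. V. Le. *HyperNetworks.* ICLR, 2017.

[6] S. M. Jayakumar et al. *Multiplicative interactions and where to find them.* ICLR, 2020.

[7] T. Galanti, L. Wolf. *On the modularity of hypernetworks.* NeurIPS, 2020.

[8] Y. Li, W. Li, S. Pan. *SMORE: Stability-Promoting Mesh-Agnostic Model Reduction for Time-Dependent PDEs.* arXiv:2609.33205, 2026.

[9] D. Marquis, M. Farhood. *Learning Families of Fixed-Wing Aircraft Control Policies with Hypernetwork-Conditioned Reinforcement Learning.* arXiv:2604.03392, 2026.

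[10] C. Anil, J. Lucas, R. Grosse. *Sorting out Lipschitz function approximation.* ICML, 2019.

[11] S. Neumayer, A. Goujon, P. Bohra, M. Unser. *Approximation of Lipschitz functions using deep spline neural networks.* SIAM J. Math. Data Sci. 5, 2023.

[12] A. Goujon. *Universality of certifiably 1-Lipschitz ReLU networks.* arXiv:2611.37762, 2026.

[13] D. Murari, T. Furuya, C.-B. Schönlieb. *Universal Approximation by 1-Lipschitz Networks: The Vector-Valued Case.* arXiv:2612.03560, 2026.

[14] Y. Huang, H. Zhang, Y. Shi, J. Z. Kolter, A. Anandkumar. *Training certifiably robust neural networks with efficient local Lipschitz bounds.* NeurIPS, 2021.

[15] A. P. Calderón. *Estimates for singular integral operators in terms of maximal functions.* Studia Math. 44, 1972.

[16] J. Peetre. *On spaces of Triebel–Lizorkin type.* Ark. Mat. 13, 1975.

[17] E. Acerbi, N. Fusco. *Semicontinuity problems in the calculus of variations.* Arch. Ration. Mech. Anal. 86, 1984.

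[18] A. Rahimi, B. Recht. *Random features for large-scale kernel machines.* NeurIPS, 2007.

[19] A. Belovs, D. Yolcu. *One-way ticket to Las Vegas and the quantum adversary.* arXiv:2301.02003, 2023.

[20] M. D. Kirszbraun. *Über die zusammenziehende und Lipschitzsche Transformationen.* Fund. Math. 22, 1934.

[21] A. Pinkus. *Approximation theory of the MLP model in neural networks.* Acta Numer. 8, 1999.

## Appendix A. Methodological details

### A.1. Notation and basic properties

Write $\rho=|s-p|+|s-p'|$, so that $|p-p'|\le\rho\le4$.

*Proof of Lemma 2.4.* In part 1, taking $p'=s$ gives one inequality, and the triangle inequality through $f(s)$ gives the other.

For part 2, the ratio $(r+|p-p'|)/(r+\rho)$ is at most one and is nondecreasing in $r$. It grows by at most a factor $\kappa$ when $r$ is multiplied by $\kappa$, and it is at least $1/5$ when $r=1$.

For part 3, the expression defining $M_rf(s)$ equals

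$$\frac{\rho}{r+\rho}\,\frac{|f(p)-f(p')|}{\rho}+\frac r{r+\rho}\,q_f(p,p').$$

Here $|f(p)-f(p')|/\rho\le M_0f(s)$. If $\rho\le\sqrt r$, then $q_f(p,p')\le\|\nabla f(s)\|+o(1)\le M_0f(s)+o(1)$, uniformly in $(x,s)$. Otherwise the second term is at most $\sqrt r\operatorname{Lip}f$. ∎

**Lemma A.1 (Smoothing).** Given $r>0$, the decoder $\Psi$ is a uniform limit of decoders $\tilde\Psi$ such that $\ell_{\tilde\Psi}\le\ell_\Psi$, $M_r\tilde\Psi\le2M_r\Psi$, and $x\mapsto\tilde\Psi(x,\cdot)$ is continuous into $C^1(B)$.

*Proof.* Let $T_zs=(1-\eta)s+\eta z$. Average $\Psi(x,T_zs)$ over $z$ against a smooth probability density supported in the interior of $B$. Convergence as $\eta\to0$, the bound on $\ell$ and continuity into $C^1(B)$ are standard properties of mollification.

For $4\eta\le r$, we have

$$q_{f\circ T_z}(p,p')\,(r+|p-p'|)\le q_f(T_zp,T_zp')\,(r+|T_zp-T_zp'|)$$

and $r+|s-T_zp|+|s-T_zp'|\le2(r+\rho)$. Hence $M_r(f\circ T_z)\le2M_rf$, and averaging preserves this bound. ∎

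For numbers $\alpha,\alpha'\ge0$ and unit vectors $v,v'$, we will repeatedly use

$$|\alpha v-\alpha'v'|^2=(\alpha-\alpha')^2+\alpha\alpha'\,|v-v'|^2.\tag{4}$$

When $\alpha$ is a nonnegative vector, we apply this entry by entry to the tensor product $\alpha\otimes v$.

### A.2. Programs and their realization

A *state* is a continuous map $h$ from $X\times B$ to a Euclidean space. We write $g\preceq h$ if

$$|g(x,s)-g(x,s')|\le|h(x,s)-h(x,s')|\qquad\text{for all }x,s,s'.$$

A *program* is a finite sequence of steps of two kinds.

- A *free step* replaces $h$ by any state $g\preceq h$, at no cost.
- A *conditioned step* replaces $h$ by $W(s)h+b(s)$, where $W,b$ are affine and $\|W(s)\|\le1$ on $2B$. Its cost is the function $\|J(h(x,s))\|$.

The cost of a program is the sum of the costs of its steps. Any state independent of $s$ can be reached from zero by a free step.

Programs on disjoint blocks of coordinates can run in parallel, using block-diagonal matrices. The cost is then at most the sum of their costs, and the number of conditioned steps is the largest of theirs.

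We use two known results.

- **Kirszbraun [20].** A 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space.
- **Goujon [12].** Every 1-Lipschitz map between Euclidean spaces is a limit, uniformly on compact sets, of ReLU networks whose weight matrices all have spectral norm at most one.

**Lemma A.2 (Realization).** Suppose that a program leads from $0$ to $g$ with cost $\gamma$. For every $\varepsilon>0$ there is a ReLU network, and an ELU network, with $|\mathcal{NN}-g|\le\varepsilon$ and $\Gamma\le\gamma+\varepsilon$ on $X\times B$. It has at most one conditioned layer for each conditioned step, of the same type.

*Proof.* We represent a state $h$ by the features $(\Lambda x,h)$, with a scale $\Lambda$ that may change between steps. A conditioned step acts as the identity on the first block.

Consider a free step from $h$ to $g$, and let $0<\eta<1$. For each $x_0\in X$, Kirszbraun's theorem gives a 1-Lipschitz map $F_{x_0}$ with $F_{x_0}(h(x_0,s))=g(x_0,s)$. Projecting onto a ball that contains the range of $g$, we may take it bounded. By uniform continuity, $|F_{x_0}(h(x,s))-g(x,s)|\le\eta$ for all $s$ and all $x$ near $x_0$.

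Cover $X$ by finitely many such neighborhoods, with centers $x_i$. Choose subordinate Lipschitz functions $\pi_i\ge0$ whose sum is one on $X$ and at most one on $\mathbb R^d$, and set

$$F(x,y)=(1-\eta)\sum_i\pi_i(x)F_{x_i}(y).$$

This map is $(1-\eta)$-Lipschitz in $y$ and $\Lambda_0$-Lipschitz in $x$, for some $\Lambda_0$. By convexity of the square,

$$(\xi,y)\longmapsto\big(\Lambda'\xi/\Lambda,\ F(\xi/\Lambda,y)\big)$$

is 1-Lipschitz whenever $\Lambda^2\ge\Lambda'^2+\Lambda_0^2/\eta$. It sends $(\Lambda x,h)$ to $(\Lambda'x,g+O(\eta))$. We choose the scales from the last step backwards, and approximate each of these maps by Goujon's theorem.

To make an affine map into a ReLU layer, add a constant that makes its outputs positive on $X\times B$, and subtract it in the next layer. The biases remain affine in $s$, and the Jacobians $J$ are unchanged.

The first layer, $x\mapsto(\Lambda x,0)$, has $\Gamma^1=0$. All later layers have $w_l\le1$. Hence the approximation errors at most add up, and $\Gamma$ is at most the sum of the costs evaluated at the approximate states. Each cost is Lipschitz in the state, so small enough tolerances prove the ReLU case.

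Finally, $t\mapsto\mathrm{ELU}(Kt)/K$ is 1-Lipschitz and converges uniformly to ReLU as $K\to\infty$. A network with this activation becomes an ELU network when its hidden features are rescaled by $K$. This rescaling leaves the output and $\Gamma$ unchanged. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of the lower bounds

*Proof of Theorem 3.1.* With weak conditioning $\Gamma$ is constant, so part 1 follows from (2).

For the other parts, fix $x$, a state $s\in B$ and distinct $p,p'\in B$. Let $f=\mathcal{NN}(x\,|\,\cdot)$ and $\Gamma=\Gamma(x,s)$. Write $p=\bar p+te$ and $p'=\bar p-te$, with $|e|=1$ and $0<t\le1$.

**Step 1: a three-point energy.** Put $y_l=h^l(x,p)-h^l(x,s)$ and $y'_l=h^l(x,p')-h^l(x,s)$. For $\beta\in[t,1]$, define

$$u=\frac{y+y'}{2\beta},\qquad v=\frac{y-y'}{2t},\qquad E(y,y')=\sqrt{|u|^2+|v|^2}.$$

Then $E$ is a norm, and

$$E^2=\frac{|y|^2+|y'|^2}{2\beta^2}+\Big(\frac1{4t^2}-\frac1{4\beta^2}\Big)|y-y'|^2.$$

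This is a nonnegative combination of the squared distances among three feature vectors. Therefore $\sigma_l$ cannot increase it.

**Step 2: one layer.** Write $W_l(\bar p+\tau e)=A+\tau D$. Since $\bar p\pm e\in2B$, we have $\|A\pm D\|\le w_l$. The parallelogram identity gives

$$|Az|^2+|Dz|^2\le w_l^2|z|^2\qquad\text{for all }z.\tag{5}$$

In the variables $(u,v)$, the map $(y,y')\mapsto(W_l(p)y,W_l(p')y')$ is

$$T_l=\begin{pmatrix}A&(t^2/\beta)D\\ \beta D&A\end{pmatrix}.$$

The second term in (1) contributes $(J_l(\bar p-s)/\beta,\ J_le)$. Writing $E_l=E(y_l,y'_l)$, we obtain

$$E_l\le\|T_l\|\,E_{l-1}+\|J_l\|\sqrt{1+|\bar p-s|^2/\beta^2}.\tag{6}$$

Moreover, $E_0=0$ and $E_L\ge q_f(p,p')$.

**Step 3: strong conditioning.** Take $\beta=1$. Then

$$T_l=\frac{1+t^2}2\begin{pmatrix}A&D\\D&A\end{pmatrix}+\frac{1-t^2}2\begin{pmatrix}A&-D\\D&A\end{pmatrix}.$$

The first matrix is orthogonally equivalent to $\operatorname{diag}(A+D,A-D)$, so its norm is at most $w_l$.

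Both $A$ and $D$ are diagonal matrices times $\overline W_l$, so $A^TD$ is symmetric. The Gram matrix of the second matrix is therefore block diagonal, with both blocks equal to $A^TA+D^TD$. By (5), the second matrix also has norm at most $w_l$.

Thus $\|T_l\|\le w_l$, and (6) gives

$$q_f(p,p')\le\sqrt{1+|\bar p-s|^2}\;\Gamma\le\sqrt5\,\Gamma.$$

**Step 4: pure conditioning.** Let $r=k^{-1/2}$. Suppose first that $|p-p'|\le r$, and take $\beta=r$. Since $t^2/\beta\le r$, the Cauchy–Schwarz inequality and (5) give

$$|T_l(u,v)|\le|(Au,Av)|+r\,|(Du,Dv)|\le\sqrt{1+r^2}\;w_l\,|(u,v)|.$$

For an unconditioned layer, $D=0$ and $\|T_l\|\le w_l$. Since $(1+1/k)^{k/2}\le2$, inequality (6) yields

$$q_f(p,p')\le2\Gamma\,(1+|\bar p-s|/r)\le2\Gamma\,(r+\rho)/r.$$

Hence $q_f(p,p')(r+|p-p'|)\le4\Gamma(r+\rho)$.

If instead $|p-p'|>r$, then (2) gives

$$q_f(p,p')(r+|p-p'|)\le2|f(p)-f(p')|\le2\Gamma\rho.$$

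Together, the two cases show that $M_rf(s)\le4\Gamma$. ∎

### B.2. Splitting a feature

The next lemma distributes a feature over several channels, in proportions that depend on the latent state. Its cost is proportional to the local amplitude of the feature.

**Lemma B.1 (Splitting).** Let $\alpha$ be a state with nonnegative entries, let $\omega\ge1$, and let $0<\delta\le1/2$. Let $v$ be a continuous unit vector field on $\{\alpha\ne0\}$ such that

$$|v(x,s)-v(x,s')|\le\omega|s-s'|$$

whenever both values are defined. Set $\alpha\otimes v=0$ where $\alpha=0$. Then some program leads from $\alpha$ to $(1-\delta)\,\alpha\otimes v$, with cost at most $C\omega|\alpha|$ and at most $Cn\omega^2\delta^{-2}$ conditioned steps. All its biases are zero.

*Proof.* **Step 1: Fourier features.** Let $Q=\lceil\omega\rceil$ and $\Xi=(\omega/Q)\{-Q,\dots,Q\}^n$. Identifying $\mathbb C$ with $\mathbb R^2$, define the unit vector

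$$\Phi_\omega(s)=(\#\Xi)^{-1/2}\big(e^{\mathrm i\xi\cdot s}\big)_{\xi\in\Xi}.$$

We claim that, for an absolute constant $c_1\in(0,1]$ and all $s,s'\in B$,

$$c_1\min\{1,\omega|s-s'|\}\le|\Phi_\omega(s)-\Phi_\omega(s')|\le\omega|s-s'|.\tag{7}$$

The upper bound follows from

$$\frac1{\#\Xi}\sum_{\xi\in\Xi}(\xi\cdot z)^2\le\omega^2|z|^2.\tag{8}$$

For the lower bound, put $z=s-s'$. The inner product of the two vectors is $\prod_i\mathcal D(\omega z_i/Q)$, where

$$\mathcal D(y)=\frac1{2Q+1}\sum_{|a|\le Q}\cos(ay)=\frac{\sin((2Q+1)y/2)}{(2Q+1)\sin(y/2)}.$$

For $2\pi/(2Q+1)\le|y|\le\pi$ we have $|\mathcal D(y)|\le1/2$. For smaller $|y|$ we have $0\le\mathcal D(y)\le1-cQ^2y^2$. Since $|\omega z_i/Q|\le2$, the inner product is at most $\exp(-c\min\{1,\omega^2|z|^2\})$. This proves (7).

**Step 2: rotation by affine layers.** Let $\eta>0$ be small, and set

$$P=\lceil n\omega^2/\eta\rceil,\qquad\kappa=\sqrt{1+4n\omega^2/P^2}.$$

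Pass freely from $\alpha$ to $\alpha\otimes\Phi_\omega(0)$. Then apply $P$ conditioned steps, each multiplying the $\xi$-component by $(1+\mathrm i\,\xi\cdot s/P)/\kappa$. These multipliers have modulus at most one on $2B$. Each $\xi$-component therefore has norm at most $(\#\Xi)^{-1/2}|\alpha|$, and by (8) each step costs at most $\omega|\alpha|/P$.

The resulting state is $\alpha\otimes(\Phi_\omega+e)$, where

$$e_\xi(s)=(\#\Xi)^{-1/2}g(\xi\cdot s),\qquad g(y)=\kappa^{-P}(1+\mathrm iy/P)^P-e^{\mathrm iy}.$$

For $|y|\le\sqrt n\,\omega$, both $y^2/P$ and $|y|/P$ are at most $\eta$, and $e^{-2\eta}\le\kappa^{-P}\le1$. Expanding the logarithm gives $|g(y)|+|g'(y)|\le C\eta$. By (7) and (8),

$$|e(s)|\le C\eta,\qquad|e(s)-e(s')|\le C\eta\,|\Phi_\omega(s)-\Phi_\omega(s')|.$$

Suppose that an entry of $\alpha$ takes values $a\ge a'$ at $s$ and $s'$. By (4),

$$|ae(s)-a'e(s')|\le(a-a')|e(s)|+a'|e(s)-e(s')|\le C\eta\,|a\Phi_\omega(s)-a'\Phi_\omega(s')|.$$

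A free step therefore leads to $\zeta\,\alpha\otimes\Phi_\omega$, where $\zeta=1-C\eta$.

**Step 3: extraction and repetition.** Put $\theta=c_1/2$. By (7), the increments of the unit field $(\theta v,\sqrt{1-\theta^2})$ are no larger than those of $\Phi_\omega$. By (4), another free step leads to

$$\big(\zeta\theta\,\alpha\otimes v,\ \ \zeta\sqrt{1-\theta^2}\,\alpha\big).$$

Repeat Steps 2 and 3 on the last block, for $R$ rounds in total. The extracted blocks are constant multiples of $\alpha\otimes v$. Together they are isometric to a single multiple, whose coefficient is at least

$$\zeta^R\sqrt{1-(1-\theta^2)^R}.$$

This is at least $1-\delta$ for $R=\lceil C\log(2/\delta)\rceil$ and $\eta=c\delta/R$. A last free step gives the required state.

The total cost is at most $\omega|\alpha|\sum_{i\ge0}(1-\theta^2)^{i/2}\le C\omega|\alpha|$. The number of conditioned steps is $RP\le Cn\omega^2\delta^{-2}$. ∎

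### B.3. Proof of the universal approximation theorem

*Proof of Theorem 3.2.* By Lemma A.2 it suffices to construct programs. By Lemma A.1 we may assume that $q_{\Psi(x,\cdot)}(p,p')$ is continuous in $x$, uniformly in $(p,p')$. In particular, $\ell_\Psi$ is continuous.

For part 1, use the bias $b(s)=(\sup\ell_\Psi)\,s$, followed by a free step to $\Psi$.

For part 2, pass freely to the scalar state $K\ell_\Psi(x)$, where $K\ge2$. Apply the column matrix $W(s)=s/K=\operatorname{diag}(s/K)\mathbf 1$. This strongly conditioned step costs $\ell_\Psi(x)$ and produces $\ell_\Psi(x)s\succeq\Psi$.

In the realization of this program, $C_W=1/K$. The scale $\Lambda$ and the additive shifts at that layer can be chosen independently of $K$. Hence $C_W|h|+C_b\le\ell_\Psi(x)+O(1/K)$, which proves the assertion in Remark 3.4.

For part 3, we establish the following claim.

> For $0<r\le1$ and $\eta>0$, some program leads from $0$ to $\Psi$ with cost at most $C(M_r\Psi+\eta)$ and at most $C_1n/r^2$ conditioned steps, where $C_1\ge1$ is absolute.

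If $k\ge C_1n$, the theorem follows by taking $r=\sqrt{C_1n/k}$ and using Lemma 2.4(2). If $k<C_1n$, it follows from part 2, because then $\ell_\Psi\le5\sqrt{C_1}\,M_{\sqrt{n/k}}\Psi$.

We now prove the claim. We suppress $x$, and write $f=\Psi(x,\cdot)$ and $q=q_f$. All the states constructed below are continuous in $(x,s)$, and Lipschitz constants refer to $s$.

**Step 1: amplitudes.** Set

$$\lambda_0=\eta+\sup_{p\ne p'}q(p,p')(r+|p-p'|),\qquad\lambda_i=4^i\lambda_0 .$$

Then $\lambda_0\le\eta+5M_rf(s)$ for every $s$. For $i\ge1$, define

$$a_i(s)=\sup_{p\ne p'}\Big[q(p,p')(r+|p-p'|)-\lambda_i\big(r+|s-p|+|s-p'|\big)\Big]_+ .$$

We have $\lambda_0\ge a_1\ge a_2\ge\dots\ge0$ and $\operatorname{Lip}a_i\le2\lambda_i$. The definition also gives

$$a_i(s)>0\ \Longrightarrow\ \lambda_i<M_rf(s),\tag{9}$$

$$q(s,s')\ge2\lambda_i\ \Longrightarrow\ a_i(s)\ge\lambda_i(r+|s-s'|).\tag{10}$$

On the cone $0\le a\le m$, let

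$$G(m,a)=m\Big(\sin\frac{\pi a}{2m},\ \cos\frac{\pi a}{2m}\Big),\qquad G(0,0)=0.$$

Both partial derivatives of $G$ have norm at most $2$. Its first component lies between $a$ and $\min\{m,\pi a/2\}$. We can therefore define recursively

$$m_0=\lambda_0,\qquad(m_{i+1},z_i)=G(m_i,a_{i+1}),$$

and obtain

$$m_{i+1}^2+z_i^2=m_i^2,\qquad a_{i+1}\le m_{i+1}\le\min\{m_i,\ \pi a_{i+1}/2\}.\tag{11}$$

By induction, the pair $(m_{i+1},z_i)$ has Lipschitz constant at most $2\cdot8\lambda_i+4\lambda_{i+1}=8\lambda_{i+1}$.

Here $m_i$ is the amplitude that remains active at slope $\lambda_i$, and $z_i$ is the amplitude retired afterwards.

**Step 2: frequencies.** To produce slope $\lambda_i$, an amplitude $m_i$ must rotate at frequency $\lambda_i/m_i\ge1$. We divide it into dyadic frequency bands.

Let $j_*=\lceil\log_2(1/r)\rceil$. For $y\ge1$ and $0\le j\le j_*+1$, put $\tau=\min\{\log_2y,\ j_*+1\}$ and

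$$\chi_j(y)=\begin{cases}\cos\big(\tfrac\pi2(\tau-j)\big),&|\tau-j|<1,\\0,&\text{otherwise.}\end{cases}$$

The vector $\chi(y)$ has unit norm and at most two nonzero entries, and $|\chi'(y)|\le C/y$ almost everywhere. Define

$$m_{i,j}=m_i\,\chi_j(\lambda_i/m_i),$$

with value zero where $m_i=0$. Then $\sum_jm_{i,j}^2=m_i^2$. Where $m_{i,j}>0$, we have

$$\lambda_i/m_i>2^{j-1},\qquad\text{and also}\qquad\lambda_i/m_i<2^{j+1}\ \text{ if }j\le j_*.\tag{12}$$

Since $\lambda_{i+1}/m_{i+1}\ge4\lambda_i/m_i$, it follows that, for $j'\le j_*$,

$$m_{i,j}(s)>0\ \text{ and }\ m_{i+1,j'}(s)>0\quad\Longrightarrow\quad j<j'.\tag{13}$$

On $\{m_i>0\}$, consider the nonnegative unit field

$$v_i=\frac{Z_i}{m_i},\qquad Z_i=(m_{i+1,0},\dots,m_{i+1,j_*+1},z_i).$$

The map $m\mapsto m\chi(\lambda_{i+1}/m)$ is $C$-Lipschitz, so $\operatorname{Lip}Z_i\le C\lambda_i$. Since $|Z_i|=m_i$,

$$|v_i(s)-v_i(s')|\le2\,|Z_i(s)-Z_i(s')|/m_i(s).$$

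By (12), $v_i$ is $C2^j$-Lipschitz on $\{m_{i,j}>0\}$ for each $j\le j_*$.

Finally, let $\psi_j$ list the positive and negative parts of the real coordinates of $\Phi_{2^j}$. This is a nonnegative unit field, and (7) gives

$$c\min\{1,2^j|s-s'|\}\le|\psi_j(s)-\psi_j(s')|\le2^j|s-s'|.\tag{14}$$

**Step 3: the program.** We first describe an ideal process, without the factors $1-\delta$ of Lemma B.1. Its coordinates are nonnegative and are grouped into registers $\alpha_{i,j}$ and a store. Initially $\alpha_{0,0}=\lambda_0$, and everything else is empty.

At stage $j=0,\dots,j_*$, replace each nonempty register $\alpha_{i,j}$ by

$$\alpha_{i,j}\otimes\psi_j\otimes v_i.$$

For each $j'>j$, append the block belonging to the entry $m_{i+1,j'}/m_i$ of $v_i$ to the register $\alpha_{i+1,j'}$. Send all other blocks to the store. Only registers with $i\le j$ are ever nonempty, so the state has finitely many coordinates.

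At the beginning of stage $j$,

$$|\alpha_{i,j}|=m_{i,j}\qquad\text{for all }i.\tag{15}$$

This is immediate for $i=0$. For the other registers, induction on the stage gives

$$|\alpha_{i+1,j'}|^2=\frac{m_{i+1,j'}^2}{m_i^2}\sum_{j<j'}m_{i,j}^2$$

where $m_i>0$, and zero elsewhere. Wherever $m_{i+1,j'}>0$, implication (13) shows that the sum equals $m_i^2$. This proves (15).

Consequently, $\psi_j\otimes v_i$ is defined and $C2^j$-Lipschitz on $\{\alpha_{i,j}\ne0\}$. We implement stage $j$ by applying Lemma B.1 to its registers in parallel, with

$$\omega=C2^j,\qquad\delta_j=\tfrac18\,2^{-(j_*-j)/2}.$$

We also multiply all remaining coordinates by $1-\delta_j$, which is a free step. Since $\sum_j\delta_j<1/2$, the actual state after each stage is the ideal one times a constant in $[1/2,1]$.

**Step 4: cost and length.** By (12) and (15), the cost at $s$ is at most

$$C\sum_i\sum_{j\le j_*}2^jm_{i,j}(s)\le C\sum_{i:\,m_i(s)>0}\lambda_i\le C\big(M_rf(s)+\eta\big).$$

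The last inequality sums a geometric series, using (9), (11) and the bound on $\lambda_0$. The number of conditioned steps is at most

$$Cn\sum_{j\le j_*}4^j\,2^{j_*-j}\le Cn\,4^{j_*}\le C_1n/r^2.$$

**Step 5: separation of latent states.** Fix $s\ne s'$, and put $t=|s-s'|$. Let $i$ be the largest positive integer with $2\lambda_i\le q(s,s')$, or $i=0$ if there is none. In both cases $q(s,s')\le8\lambda_i$.

Put $y=\lambda_i/m_i(s)$. If $i\ge1$, then (10) and (11) give $y\le1/(r+t)$. If $i=0$, then $y=1$. In both cases,

$$1\le y\le2^{j_*},\qquad yt\le2.$$

Let $j$ be an integer nearest to $\log_2y$. Then $0\le j\le j_*$, $2^j\asymp y$ and $m_{i,j}(s)\ge m_i(s)/\sqrt2$.

Nonnegative unit vectors satisfy $|v-v'|^2\le2$, so for them the right side of (4) is at least $\alpha^2|v-v'|^2/2$. By (14) and (15), the values of $\alpha_{i,j}\otimes\psi_j$ at $s$ and $s'$ are therefore at distance at least

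$$c\,m_i(s)\min\{1,2^jt\}\ \ge\ c\,m_i(s)\,yt\ =\ c\,\lambda_it\ \ge\ c\,|f(s)-f(s')|.$$

Every later operation of the ideal process tensors nonnegative coordinates with unit vectors. By (4), none decreases this distance.

The final actual state $h$ thus satisfies $c_0\Psi\preceq h$ for an absolute constant $c_0>0$. All biases are zero, so we may multiply every state of the program by $1/c_0$, which multiplies the cost by the same factor. A last free step leads to $\Psi$. This proves the claim and the theorem. ∎

## Appendix C. Computations for the benchmarks

*Proof of Proposition 4.1.* The exact constants follow by integrating $|\partial_s\Psi|^2$ over $\Omega$.

For the boundary layer, $\ell_\Psi(x)=e^{-(1+x)/\nu}$, and Theorem 3.2 gives the upper bounds. Applying (2) at $p=1$ and $p=-1$ gives

$$\Gamma(x,s)\ge\tfrac12\,|\mathcal{NN}(x\,|\,1)-\mathcal{NN}(x\,|\,{-1})|\ge e^{-(1+x)/\nu}-\tfrac14.$$

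This is at least $1/10$ on an interval of length $\nu$. With weak conditioning, $\Gamma$ is constant and hence at least $1/10$ everywhere. The lower bounds follow.

For the front, define

$$H_r(x,s)=\frac{\nu+r}{\nu\,(\nu+r+|x-s|)},\qquad0\le r\le1.$$

Choose $p=x$ and $p'=x\pm\nu\in B$. Since $\tanh1>3/4$, any network with error at most $1/4$ has $q(p,p')\ge1/(4\nu)$. Hence

$$\ell_{\mathcal{NN}}(x)\ge\frac1{4\nu},\qquad M_r\,\mathcal{NN}\ge cH_r.\tag{16}$$

Conversely, we show that $M_r\Psi_{\rm front}\le CH_r$. The front satisfies $q(p,p')\le1/\nu$ and $q(p,p')(r+|p-p'|)\le r/\nu+2$. These two estimates handle all pairs with $\rho\ge|x-s|/2$. For the other pairs, the segment $[p,p']$ stays at distance at least $|x-s|/2$ from $x$, so

$$q(p,p')\le\frac1\nu\operatorname{sech}^2\frac{|x-s|}{2\nu}\le CH_0(x,s)\le CH_r(x,s).$$

Finally, $\|H_r(\cdot,s)\|_{L^2(\Omega)}\asymp\nu^{-1}\sqrt{\nu+r}$, uniformly in $s\in B$. Theorems 3.1 and 3.2, with $r=k^{-1/2}$, complete the table. ∎

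*Proof of Proposition 4.2.* The vector field is $2-\Psi_{\rm front}(0,s)$. The network's speed lies between $3/4$ and $13/4$, so the exponent in (3) is comparable to $\int_{-1}^1\Gamma(s)\,ds$.

With weak or strong conditioning, this integral is at least $c/\nu$, by (16) and Theorem 3.1. With $k=\lceil\nu^{-2}\rceil$, Theorem 3.2 gives a purely conditioned network with $\Gamma(s)\le C/(\nu+|s|)$. The integral is then at most $C\log(1/\nu)$. ∎
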